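# Synthetically Controlled Holdouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment is beneficial, a synthetically controlled bandit ends up applying it almost all the time. We ask what it costs to notice that the treatment has since stopped working. A drifting latent factor can conceal the change, so some epochs must be held out. Without donor units the regret is $\Omega(\sqrt T)$. We show that donors make it logarithmic in $T$, and we determine the minimax rate. It is the Lai–Robbins cost of one experiment, multiplied by the number of factors and by the logarithm of their range. For factor paths made of long regimes, a semidefinite program bounds the holdout of every reliable design from below. One online design comes within a factor of two of that bound on every such path.

## 1 Introduction

Platforms often test a change on a whole city or region and use other regions to reconstruct the counterfactual. Farias, Moallemi, Peng and Zheng (2022) cast this as a bandit problem. Outcomes follow a factor model, the factors move arbitrarily, and the donors reveal them only after each decision is made. The treatment effect is a constant. When it is positive, their design treats all but a vanishing fraction of epochs.

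Effects need not stay constant. Novelty fades and users adapt, which is one reason platforms measure effects over long periods (Hohnhold et al., 2015). A single region can keep a control group only by switching the treatment off from time to time. Each such *holdout* incurs the regret that the bandit was built to avoid.

A synthetic control seems to make holdouts unnecessary, since one can keep comparing the region with its donors. But suppose a new factor appears after launch. The region's loading on it is unknown. Steady outcomes may mean that the treatment still works, or that a favorable factor has replaced a vanished effect. Treated epochs cannot separate these explanations. We therefore ask: *how much of a holdout can the donors replace?*

### 1.1 The Price of a Holdout

*Minimizing the Cost of Monitoring:* The donors do not reveal the unknown loading, but they do reveal when it matters. Our design, Synthetically Controlled Holdouts (SCH), withholds treatment when the donors persistently look unlike any combination of earlier holdout periods. This reduces regret from order $\sqrt T$ to order $\log T$. Each of the $r$ factors must be recalibrated whenever its size grows by a constant multiple, and we prove that this cost is unavoidable. For bounded outcomes and a constant effect, logarithmic regret needs no donors (Zimmert and Seldin, 2021). Once the effect can wear off, the donors change the rate.

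*Optimality Path by Path:* Many factor paths are easier than the worst one. To a path made of long regimes we attach a *calibration number*, the value of a covering program. It bounds the holdout from below even for a design that is shown the path in advance. SCH pays at most twice this amount, whatever the rank and the number of regimes.

### 1.2 Related Literature

*Synthetic Control:* We use the factor model of Abadie et al. (2010) in the dynamic form of Farias et al. (2022), which is the closest work. Chen (2023) gives prediction guarantees for arbitrary panels, and Spruk (2026) studies inference when the synthetic unit drifts after fitting. Neither schedules holdouts. Our estimator weights past periods, as in Arkhangelsky et al. (2021). It corrects for donor noise in the usual errors-in-variables manner (see Loh and Wainwright, 2012).

*Bandits and Change Detection:* With bounded rewards, one reversal can be tracked with $\tilde O(\sqrt T)$ regret (Auer et al., 2002), and order $\sqrt T$ is necessary (Garivier and Moulines, 2011). Our bound for designs without donors is a version of the latter argument. Seznec et al. (2020) obtain logarithmic regret when every arm deteriorates, which excludes a rising baseline. Banerjee and Veeravalli (2013) economize on observations in change detection with known distributions. Here the expensive observations serve to learn a baseline.

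*Selective Sampling and Online Design:* Requesting labels at points of high leverage goes back to Strehl and Littman (2007) and Cesa-Bianchi et al. (2009). Keeping the selection independent of the labels follows Auer (2002). Those learners see a point before selecting it. Ours cannot, so it uses multiplicative weights with a floor, in the spirit of Herbster and Warmuth (1998). Sessa et al. (2019) also combine multiplicative weights with regression on variables seen after acting. Our lower bound program follows the pattern of Lai and Robbins (1985) and Lattimore and Szepesvári (2017). Elad et al. (2016) give logarithmic competitive ratios for general online semidefinite covering. The structure of our program permits a ratio of two.

## 2 Model

At epoch $t\le T$ we choose $a_t\in\{0,1\}$ and then observe the experimental unit and $n\ge r$ donors:
$$
y^0_t=\tau_ta_t+\langle\lambda^*,z_t\rangle+\epsilon^0_t,\qquad y_t=\Lambda z_t+\epsilon_t\in\mathbb R^n. \tag{1}
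$$
All noise coordinates are independent $\mathcal N(0,\sigma^2)$. The effects $\tau_t$, factors $z_t\in\mathbb R^r$ and loadings $\lambda^*,\Lambda$ are deterministic and unknown. Together they form an *instance*. Farias et al. study the case $\tau_t\equiv\tau^*$. As in their regret analysis, there is no pre-treatment period.

**Assumption 2.1.** $\Lambda^\top\Lambda=nI_r$, $\|\lambda^*\|\le L$, and $\|z_t\|\le B$ for all $t$.

The first condition is their canonical normalization. They take $B=O(1)$ and $L=O(\sqrt r)$, while we leave both free.

### 2.1 Dynamic Design and Costs

A design chooses $a_t$ from past observations and private randomness. It knows $T\ge3$, $\sigma,r,B,L$, and the smallest effect $\Delta$ worth preserving. We assume $0<\Delta\le\min\{\sigma,BL/3\}$.

Let $[1,t_+]$ be the longest initial interval on which $\tau_t\ge\Delta$. Let $[t_-,T]$ be the longest final interval on which $\tau_t\le0$. Either may be empty, and the effect is arbitrary between them. The *holdout* and the *overrun* are
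$$
N_+=\#\{t\le t_+:a_t=0\},\qquad N_-=\#\{t\ge t_-:a_t=1\}.
$$
Regret is $R(T)=\mathbb E\sum_t(\max\{\tau_t,0\}-\tau_ta_t)$. A *wear-off instance* has $\tau_t$ nonincreasing and $\Delta\le|\tau_t|\le2\Delta$. On such instances,
$$
\Delta\,\mathbb E[N_++N_-]\le R(T)\le2\Delta\,\mathbb E[N_++N_-].
$$

### 2.2 Results

Two quantities govern the answer:
$$
m_T=\frac{2\sigma^2\log T}{\Delta^2},\qquad J=r\log\frac{B^2L^2}{\Delta^2}.
$$
The first is the Lai–Robbins sample size for one Gaussian arm with gap $\Delta$. The second measures how far the factors can expand.

**Theorem 2.2 (Informal).** *With polylogarithmically many donors, the minimax value of $\mathbb E[N_++N_-]$ is of order $Jm_T$, with a leading constant that tends to one as $BL/\Delta$ grows. The minimax regret on wear-off instances is of order $\sigma^2J\log T/\Delta$. Without donors it is $\Omega(\sigma\sqrt T)$.*

Section 4 gives finite-horizon statements. Section 5 gives the leading constant and the path-by-path guarantee. We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants.

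## 3 Synthetically Controlled Holdouts

SCH divides time into windows of $D$ epochs. Each window is wholly treated or wholly held out. The design has three parts:

1. It checks whether the donors in the current window can be matched by earlier holdout windows.
2. It raises the holdout probability after a failed match and lowers it after a successful one.
3. It estimates the effect in matched, treated windows, and withdraws the treatment when the estimates are low.

**Parameters:** The tuning consists of $0<\kappa\le\eta\le1/10$ and a threshold
$$
\theta\ge2\eta\Delta+\eta\Delta\sqrt{2(1+\eta)\kappa\log T}. \tag{2}
$$
The *default tuning* is $\eta=1/10$, $\kappa=1/(10\log T)$, $\theta=\Delta/2$. Given a tuning, put
$$
\rho=\frac{\eta^2\Delta^2}{\kappa L^2},\qquad K=\Big\lceil\frac1{\eta\kappa}\Big\rceil,\qquad M=1+\Big\lfloor\frac{r}{(1-3\eta)\kappa}\log\Big(1+\frac{B^2L^2}{\eta^3\Delta^2}\Big)\Big\rfloor,
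$$
$$
\alpha=5\sqrt{\frac{M\log T}{n}},\qquad D=\Big\lceil\frac{\sigma^2}{\eta^2\Delta^2}\max\Big\{1,\frac{40L^2(\alpha+\alpha^2)}{\eta^2}\Big\}\Big\rceil,\qquad s=\frac{\sigma}{\sqrt D}\le\eta\Delta .
$$
Let $Y_j,x_j,v_j,\bar\tau_j,\bar\epsilon_j$ be the averages over window $j$ of $y^0_t,\ y_t/\sqrt n,\ z_t,\ \tau_t,\ \epsilon^0_t$, respectively.

**Matching:** Let $\mathcal H_j$ be the set of windows before $j$ that were both held out and unmatched. For $c\in\mathbb R^{\mathcal H_j}$, define
$$
\hat F_j(c)=\|c\|^2+\frac1\rho\Big(\Big\|x_j-\sum_{i\in\mathcal H_j}c_ix_i\Big\|^2-s^2(1+\|c\|^2)\Big).
$$
The subtracted term removes the contribution of donor noise. Let $\hat c_j$ minimize $\hat F_j$ over $\|c\|^2\le\kappa$, with a fixed rule for ties. This is a trust-region problem. Window $j$ is *matched* if $\hat F_j(\hat c_j)\le\kappa$.

**Ramping the Holdout:** Start with odds $\phi_1=1/T$. Before window $j$, draw an independent uniform coin $\zeta_j\in[0,1]$ and hold out if $\zeta_j<q_j:=\phi_j/(1+\phi_j)$. Afterwards, set
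$$
\phi_{j+1}=\begin{cases}(1+\eta)\phi_j&\text{if $j$ is unmatched,}\\ \max\{\phi_j/2,\,1/T\}&\text{if $j$ is matched.}\end{cases}
$$

**Testing:** A matched, treated window is a *test window*. It yields the estimate $\hat\tau_j=Y_j-\sum_i\hat c_{j,i}Y_i$. Group successive test windows into batches of $K$. When a completed batch has average estimate below $\theta$, SCH *alarms* and never treats again. An incomplete final window is treated if there has been no alarm.

### 3.1 Discussion: Chasing the Factors, Ignoring the Outcomes

**Chasing the Factors:** One might simply hold out the window that follows each unmatched window. This can have linear regret even with noiseless donors. Let the factor be large in odd windows and zero in even ones. The rule holds out every even window and never learns the loading. The slow ramp ensures that nearly all holdouts land on unmatched windows, although they are chosen before those windows are seen.

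**Ignoring the Outcomes:** Until the alarm, holdouts and weights depend only on the donors and the coins. Given these, the estimation noise is a scalar Gaussian. Our confidence radii therefore need no $\sqrt r$ inflation, and the holdout is linear in $r$.

## 4 Regret Analysis

**Theorem 4.1 (Upper bound).** *Let $\chi=J\log^2T/n$ and $\nu=1+L^2(\sqrt\chi+\chi)$. Under Assumption 2.1, SCH with the default tuning satisfies*
$$
\mathbb EN_+\lesssim\nu Jm_T,\qquad \mathbb EN_-\lesssim\nu m_T .
$$

The bounds are polylogarithmic in $T$ for every $n\ge r$. Once $n\ge(1+L^4)J\log^2T$, we have $\nu\le3$.

**Theorem 4.2 (Lower bound).** *Suppose $T_\Delta:=T\Delta^2/\sigma^2\ge1$, and let $J'=\min\{J,\sqrt{T_\Delta}\}$.*

*(a) Every design, even one told $\Lambda$ and the whole factor path, has a wear-off instance on which*
$$
R(T)\gtrsim\frac{\sigma^2J'}{\Delta}\log\Big(1+\frac{T_\Delta}{J'^2}\Big).
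$$
*(b) Every design that observes only $y^0$ has a wear-off instance with $r=1$ on which $R(T)\gtrsim\sigma\sqrt T$.*

Thus, when $\nu\le3$ and $J\sigma/\Delta\le T^{1/3}$, the minimax regret on wear-off instances is
$$
\Theta\Big(\frac{\sigma^2r}{\Delta}\,\log\frac{BL}{\Delta}\,\log T\Big).
$$
By (a), the $\sqrt T$ barrier returns once $J\ge\sqrt{T_\Delta}$. This can happen with a single factor if it grows explosively. Appendix B proves Theorem 4.2.

### 4.1 Proof Architecture for Theorem 4.1

We allow any tuning until the last step. The *schedule* is the run obtained by ignoring alarms. It is determined by the $\sigma$-field $\mathcal G$ of donor outcomes and coins. Let $\mathcal H$ be its final set of unmatched holdout windows.

The noiseless version of $\hat F_j$ is $F_j(c)=\|c\|^2+\rho^{-1}\|v_j-\sum_ic_iv_i\|^2$. Its minimum is the ridge leverage
$$
h_j=v_j^\top\Omega_j^{-1}v_j,\qquad\Omega_j=\rho I+\sum_{i\in\mathcal H_j}v_iv_i^\top .
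$$
Let $P_j$ project $\mathbb R^{\mathcal H_j}$ orthogonally onto the column space of the matrix with rows $v_i^\top$, $i\in\mathcal H_j$.

**Proposition 4.3 (Clean event).** *There is an event $\mathcal E$, determined by the donor noise, with $\mathbb P(\mathcal E)\ge1-3/T^2$, on which the schedule satisfies:*

*(a) If $j$ is matched, then $h_j\le F_j(\hat c_j)\le(1+\eta)\kappa$. Otherwise $h_j>(1-\eta)\kappa$.*

*(b) $|\mathcal H|<M$.*

*(c) If $j$ is matched, then $\|(I-P_j)\hat c_j\|^2\le2\eta\kappa$.*

The proof is in Appendix A. Write $\mathbb E_{\mathcal E}X=\mathbb E[\mathbf 1_{\mathcal E}X]$. The next lemma bounds the cost of acting before the factors are seen.

**Lemma 4.4 (Ramp).** *In the schedule:*

*(a) $\mathbb E_{\mathcal E}\#\{\text{holdout windows}\}\le(1+2\eta)\,\mathbb E_{\mathcal E}|\mathcal H|+2$.*

*(b) Let $I$ be a random interval of windows such that $\{j\in I\}$ is determined by the noise and $\zeta_1,\dots,\zeta_{j-1}$. Then*
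$$
\mathbb E_{\mathcal E}\#\{\text{treated windows in }I\}\le\tfrac2\eta\log(1+T)+\tfrac3\eta\,\mathbb E_{\mathcal E}\#\{\text{test windows in }I\}.
$$

**Lemma 4.5 (Batch error).** *On $\mathcal E$, the average estimate of a batch equals its average effect plus $b+\xi$, where $|b|\le2\eta\Delta$. Given $\mathcal G$, the term $\xi$ is centered Gaussian with variance at most $(1+\eta)\kappa\eta^2\Delta^2$.*

We now prove Theorem 4.1. Since $T\,\mathbb P(\mathcal E^c)\le1$, Lemma 4.4(a) gives
$$
\mathbb E\#\{\text{epochs held out in the schedule}\}\le D\big((1+2\eta)\,\mathbb E_{\mathcal E}|\mathcal H|+2\big)+1. \tag{3}
$$

For the overrun, call a batch *bad* if $\xi\ge\theta-2\eta\Delta$. By (2) and Lemma 4.5, each batch is bad with conditional probability at most $1/T$. So at most one batch is bad in expectation.

Let $I$ consist of the complete windows in $[t_-,T]$ that no alarm precedes. On $\mathcal E$, a completed batch inside $I$ either alarms or is bad. Allowing for the first and last batches that meet $I$, there are at most $K(2+\#\text{bad})$ test windows in $I$. Apply Lemma 4.4(b), and add the two partial windows at the ends of $[t_-,T]$:
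$$
\mathbb EN_-\le D\Big(2+\frac2\eta\log(1+T)+\frac{9K}\eta\Big)+1. \tag{4}
$$

Under the default tuning, $M\lesssim J\log T$, $K\lesssim\log T$ and $D\lesssim\nu\sigma^2/\Delta^2$. So (4) is the claimed overrun bound, and (3) is $\lesssim\nu Jm_T$ by Proposition 4.3(b).

The only other contribution to $N_+$ comes from an alarm by time $t_+$. On $\mathcal E$, this requires $\xi<-0.3\Delta$ in some batch. By Lemma 4.5 that has probability at most $T\cdot T^{-40}$, and it costs at most $T$ epochs. ∎

The same proof applies if the design is tuned for $T$ and run for fewer epochs.

### 4.2 Bounding the Ramp and the Batch Error

**Proof of Lemma 4.4:** Whether $j$ is matched does not depend on $\zeta_j$. Nor do $\mathcal E$ and $\{j\in I\}$. In the expected counts of matched and unmatched windows we may therefore replace the holdout indicator by $q_j$, and the treatment indicator by $p_j=1-q_j$.

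For (a), use the potential $\log(1+\phi_j)$. An unmatched window increases it by $\log(1+\eta q_j)\le\eta q_j$. In a matched window, $1+\phi_{j+1}\le(1+\phi_j/2)(1+1/T)$, so the change is at most $-q_j/2+1/T$. The potential never falls below its initial value. Hence
$$
\sum_{\text{matched}}q_j\le2\eta\sum_{\text{unmatched}}q_j+2 .
$$
Taking $\mathbb E_{\mathcal E}$ gives (a).

For (b), use $\log(1+1/\phi_j)$, which lies in $[0,\log(1+T)]$. An unmatched window changes it by $\log(1-\frac{\eta}{1+\eta}p_j)\le-\eta p_j/2$. A matched window changes it by at most $\log(1+p_j)\le p_j$. Summing over $I$,
$$
\frac\eta2\sum_{I,\ \text{unmatched}}p_j\le\log(1+T)+\sum_{I,\ \text{matched}}p_j .
$$
Taking $\mathbb E_{\mathcal E}$ and using $1+2/\eta\le3/\eta$ gives (b). ∎

**Proof of Lemma 4.5:** By (1), a test window satisfies
$$
\hat\tau_j=\bar\tau_j+\Big\langle\lambda^*,v_j-\sum_i\hat c_{j,i}v_i\Big\rangle+\Big(\bar\epsilon_j-\sum_i\hat c_{j,i}\bar\epsilon_i\Big).
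$$
By Proposition 4.3(a), the middle term has size at most $L\sqrt{(1+\eta)\kappa\rho}\le2\eta\Delta$.

Let $\xi$ be the batch average of the last term. Given $\mathcal G$, the $\bar\epsilon_i$ are independent $\mathcal N(0,s^2)$. The coefficients of $\xi$ are $1/K$ on the batch. On the disjoint set $\mathcal H$, they are an average of the zero-padded vectors $-\hat c_j$, and so have squared norm at most $\kappa$. The variance is at most $s^2(1/K+\kappa)\le(1+\eta)\kappa\eta^2\Delta^2$. ∎

## 5 Sharp Constants

In this section $r,\sigma,\Delta$ are fixed, $T\to\infty$, and $n\ge\log^7T$.

A first alarm can be made cheap by checking it before withdrawal. *Two-stage SCH* begins with the tuning
$$
\eta\le\frac1{100},\qquad\kappa=\frac{(1-6\sqrt\eta)^2}{2(1+\eta)\eta^2\log T},\qquad\theta=(1-5\sqrt\eta)\Delta .
$$
At its alarm, it starts a fresh copy of SCH with the default tuning. Below, $\mathcal E$ and $\mathcal H$ refer to the first stage.

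**Proposition 5.1.** *Either let $\eta,B,L$ be fixed, or let $\eta=(\log T)^{-1/4}$ and $B=L=\log T$. Uniformly over instances, two-stage SCH satisfies*
$$
\frac{\mathbb EN_+}{m_T}\le\big(1+O(\sqrt\eta)\big)\,\kappa\,\mathbb E_{\mathcal E}|\mathcal H|+o(1),
$$
*and $\mathbb EN_-\lesssim\eta^{-3}m_T$ for large $T$. The constant in $O(\sqrt\eta)$ is universal.*

The proof is in Appendix C.

### 5.1 The Worst Path

**Theorem 5.2.** *Fix $B$ and $L$. Let $S^*_T$ be the minimax value of $\mathbb E[N_++N_-]$ over all instances satisfying Assumption 2.1. Then*
$$
J\le\liminf_{T}\frac{S_T^*}{m_T}\le\limsup_T\frac{S^*_T}{m_T}\le(1+\delta)J,
$$
*where $\delta$ depends only on $BL/\Delta$ and tends to zero as $BL/\Delta\to\infty$.*

*Proof.* Appendix B proves the lower bound. Proposition 5.1 and $|\mathcal H|<M$ bound the upper limit by $(1+O(\sqrt\eta))J+O(r\eta^{-3})$. Since $J/r\to\infty$ with $BL/\Delta$, it suffices to let $\eta$ tend to zero slowly with that ratio. ∎

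### 5.2 Path by Path

Fix a list $u=(u_1,\dots,u_k)$ of nonzero vectors in $\mathbb R^r$. Its *regime path* divides the horizon into $k$ blocks of $\lfloor T/k\rfloor$ epochs, the last absorbing the remainder, and sets $z_t=u_i$ in block $i$. Its *calibration number* is
$$
\mathcal C(u)=\min\Big\{\sum_i\omega_i:\ \omega\ge0,\ \ \sum_{l\le i}\omega_lu_lu_l^\top\succeq u_iu_i^\top\ \text{ for all }i\Big\}. \tag{5}
$$
Here $\omega_im_T$ represents the holdout in block $i$. The constraint says that the baseline of each regime is estimated, by the end of that regime, as precisely as $m_T$ direct observations would allow.

The value is unchanged by invertible linear maps, so it does not depend on how the factors are parametrized. It does depend on their order. The scalar list $(1,2,\dots,2^{k-1})$ has value $1+\frac34(k-1)$, and its reversal has value $1$.

Call a family of designs, one for each $T$, *uniformly good* if, for every fixed $B$ and $L$, its worst-case $\mathbb E[N_++N_-]$ is at most $T^{o(1)}$.

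**Theorem 5.3.** *Consider regime paths with $\tau_t\equiv\Delta$ and any fixed $\lambda^*$.*

*(a) Every uniformly good family has $\liminf\mathbb EN_+/m_T\ge\mathcal C(u)$, even if it is told $\Lambda$ and the factor path.*

*(b) Two-stage SCH with $\eta=(\log T)^{-1/4}$ and $B=L=\log T$ is uniformly good. For every $u$, it has $\limsup\mathbb EN_+/m_T\le2\,\mathcal C(u)$.*

*(c) If $r\ge2$, no uniformly good family that is not told the path satisfies the bound in (b) with $1$ in place of $2$.*

Parts (a) and (c) are proved in Appendix B. Part (b) rests on a deterministic lemma. In its simplest case, $\underline\pi=\bar\pi=1$, it says that buying just enough of each arriving vector costs at most twice the optimum.

**Lemma 5.4 (Greedy calibration).** *Let $V_0\succ0$. For $i\le k$, let $A_i\succeq V_{i-1}$ and $V_i=A_i+g_iu_iu_i^\top$ with $g_i\ge0$. Put $\pi_i=1/(u_i^\top V_i^{-1}u_i)$. Suppose $\pi_i\ge\underline\pi>0$ for all $i$, and $\pi_i\le\bar\pi$ whenever $g_i>0$. Then*
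$$
\sum_ig_i\le\big(\bar\pi+\bar\pi^2/\underline\pi\big)\,\mathcal C(u).
$$

*Proof.* Let $\omega$ solve (5). Put $W_i=\sum_{l\le i}\omega_lu_lu_l^\top$ and $\Psi_i=\operatorname{tr}(V_i^{-1}W_i)$. Feasibility gives $W_{i-1}\succeq(1-\omega_i)_+u_iu_i^\top$.

Fix $i$ and write $h=u_i^\top A_i^{-1}u_i$. The Sherman–Morrison formula gives
$$
\pi_i=g_i+\frac1h,\qquad V_i^{-1}=A_i^{-1}-\frac{g_i}{h\pi_i}A_i^{-1}u_iu_i^\top A_i^{-1}. \tag{6}
$$
Using $A_i^{-1}\preceq V_{i-1}^{-1}$, and then $h\ge1/\pi_i$,
$$
\Psi_i-\Psi_{i-1}\le\frac{\omega_i}{\pi_i}-\frac{g_i}{h\pi_i}(1-\omega_i)_+h^2\le\frac{\omega_i}{\underline\pi}-\frac{g_i(1-\omega_i)_+}{\bar\pi^2}.
$$
Since $\Psi_0=0\le\Psi_k$, summing gives $\sum_ig_i(1-\omega_i)_+\le(\bar\pi^2/\underline\pi)\,\mathcal C(u)$. Finally, $g_i\le\bar\pi$ by (6), so $g_i\le g_i(1-\omega_i)_++\bar\pi\omega_i$. ∎

**Proof of Theorem 5.3(b):** Any fixed bounds on the factors and loadings are eventually below $\log T$. Since $M$ is polylogarithmic, Proposition 5.1 gives uniform goodness.

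We next show that every block is very likely to contain a matched window. Suppose all windows inside a block are unmatched. After the first $\lceil4\log T/\eta\rceil$ of them, the odds are at least $T$. For large $T$ the block contains $M$ further windows. On $\mathcal E$ one of these must be treated, by Proposition 4.3(b). This has probability at most $M/T$. The event that some block has no matched window therefore contributes at most $kM^2/T=o(1)$ to $\kappa\,\mathbb E_{\mathcal E}|\mathcal H|$.

On the rest of $\mathcal E$, apply Lemma 5.4 with $V_0=\kappa\rho I$. Let $A_i$ and $V_i$ be the values of $\kappa\Omega$ before the first and after the last window inside block $i$. Then $g_i$ is $\kappa$ times the number of those windows that belong to $\mathcal H$.

By Proposition 4.3(a), a matched window in the block gives $\pi_i\ge1/(1+\eta)$. If $g_i>0$, the last window added was unmatched, so (6) gives $\pi_i\le1/(1-\eta)+\kappa$. At most $k$ windows straddle two blocks. Hence
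$$
\kappa|\mathcal H|\le(2+O(\eta))\,\mathcal C(u)+k\kappa,
$$
and Proposition 5.1 completes the proof. ∎

## 6 Limitations and Open Directions

*Tuning:* SCH needs $\sigma$ and $\Delta$. Adapting to an unknown effect size is open. Our finite-horizon constants are conservative, and we have not tested the design on data.

*Small Donor Pools:* Theorem 4.1 holds for every $n\ge r$, but we show it to be optimal only when $\nu$ is bounded.

*Pre-treatment Data:* The lower bounds survive any pre-treatment period in which the factors vanish. A period that excites some directions should lower the cost, and a path-by-path theory for that case remains to be developed.

*The Value of Foresight:* Theorem 5.3 attains the factor two and rules out the factor one. We do not know the best constant.

## Appendix A: Proof of Proposition 4.3

We use Theorem II.13 of Davidson and Szarek (2001). For a $p\times q$ standard Gaussian matrix $X$ and $t>0$, each of the events
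$$
\|X\|>\sqrt p+\sqrt q+t,\qquad\min_{\|w\|=1}\|Xw\|<\sqrt p-\sqrt q-t
$$
has probability at most $e^{-t^2/2}$.

**The event.** Put $U=\Lambda/\sqrt n$, which has orthonormal columns. Let $G$ be the matrix with columns $x_j-Uv_j$. Each of $G$ and $U^\top G$ has independent $\mathcal N(0,s^2/n)$ entries.

Take $t^2=2(M+2)\log T$. Since $r\le M$, we have $\sqrt r+\sqrt M+t\le\alpha\sqrt n$. Apply both bounds to column submatrices of $G$, and the first to those of $U^\top G$. A union bound over at most $T^M$ supports gives an event $\mathcal E$ of probability at least $1-3/T^2$. On it, every $w$ with at most $M$ nonzero entries satisfies
$$
\big|\|Gw\|^2-s^2\|w\|^2\big|\le(2\alpha+\alpha^2)s^2\|w\|^2,\qquad\|U^\top Gw\|\le\alpha s\|w\|.
$$

Write $f=\sum_iw_iv_i$, so that $\sum_iw_ix_i=Uf+Gw$. The cross term obeys $2|\langle f,U^\top Gw\rangle|\le\frac\eta4\|f\|^2+\frac4\eta\alpha^2s^2\|w\|^2$. Therefore
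$$
\Big|\Big\|\sum_iw_ix_i\Big\|^2-s^2\|w\|^2-\|f\|^2\Big|\le\frac\eta4\|f\|^2+\frac{5s^2(\alpha+\alpha^2)}{\eta}\|w\|^2\le\frac\eta4\|f\|^2+\frac{\eta\kappa\rho}8\|w\|^2,
$$
where the last step uses the definition of $D$.

Take $w_j=1$, $w_i=-c_i$ on $\mathcal H_j$, and zero elsewhere. Whenever $|\mathcal H_j|<M$ and $\|c\|^2\le\kappa$, we obtain
$$
|\hat F_j(c)-F_j(c)|\le\tfrac\eta4\big(F_j(c)+\kappa\big). \tag{7}
$$

**Parts (a) and (c), while $|\mathcal H_j|<M$.** If $j$ is matched, (7) gives $F_j(\hat c_j)\le\kappa\frac{1+\eta/4}{1-\eta/4}\le(1+\eta)\kappa$. If $h_j\le(1-\eta)\kappa$, the minimizer of $F_j$ has squared norm at most $\kappa$. By (7), it has $\hat F_j\le\kappa$, so $j$ is matched. This proves (a).

For (c), note that $F_j(\hat c_j)-F_j(P_j\hat c_j)=\|(I-P_j)\hat c_j\|^2$. Also $\hat F_j(\hat c_j)\le\hat F_j(P_j\hat c_j)$, because $P_j\hat c_j$ is feasible. Two uses of (7) bound the difference by $\frac\eta2(2+\eta)\kappa\le2\eta\kappa$.

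**Part (b).** Suppose the set of unmatched holdout windows reaches size $M$. Each addition multiplies $\det\Omega$ by $1+h_j>1+(1-\eta)\kappa\ge e^{(1-2\eta)\kappa}$. At size $M$, the AM–GM inequality gives $\det(\Omega/\rho)\le(1+MB^2/(r\rho))^r$. With $x=M\kappa/r$, it follows that
$$
(1-2\eta)x\le\log\Big(1+\frac{xB^2L^2}{\eta^2\Delta^2}\Big)\le\eta x+\log\Big(1+\frac{B^2L^2}{\eta^3\Delta^2}\Big).
$$
The second step uses $1+xA\le(1+\eta x)(1+A/\eta)$. This contradicts the definition of $M$. So (b) holds, and hence (a) and (c) hold throughout. ∎

## Appendix B: Lower Bounds

### B.1 Concealing a Change

Take a regime path with $k\le T$ blocks. The *null* instance has loading $\lambda^*$ and constant effect $\tau^\circ\ge\Delta$. Let $N_l$ be its expected number of holdout epochs in block $l$, so that $\mathbb EN_+=\sum_lN_l$.

Fix $i$ and a vector $\gamma$ with $\langle\gamma,u_i\rangle\ge\tau^\circ$. The *alternative* has the same donors and factors, and loading $\lambda^*+\gamma$. Its effect is $\tau^\circ-\langle\gamma,z_t\rangle$ through block $i$, and keeps its block-$i$ value afterwards. So block $i$ lies in its interval $[t_-,T]$.

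**Lemma B.1.** *If $\mathbb E[N_++N_-]\le S$ on both instances, then*
$$
\sum_{l\le i}N_l\langle\gamma,u_l\rangle^2\ge2\sigma^2\log\frac{T}{16kS}.
$$

*Proof.* Let $P$ and $Q$ be the null and alternative laws of the history through block $i$. Only the holdout outcomes have different means. By the chain rule, $\mathrm{KL}(P\|Q)$ equals the left side divided by $2\sigma^2$.

Let $A$ be the event that at least half of block $i$ is held out. The block has at least $T/(2k)$ epochs, so Markov's inequality gives $P(A)+Q(A^c)\le8kS/T$. The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Combining the two proves the lemma. ∎

The two instances share $\Lambda$ and the factor path, so revealing these to the design changes nothing.

### B.2 Theorem 4.2 and the Lower Bound of Theorem 5.2

Take $\lambda^*=0$, $\beta>1$ and $\Gamma\in[\tau^\circ,BL]$. For each coordinate vector $\mathbf e_q$ in turn, list
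$$
(\Gamma/L)\,\beta^p\,\mathbf e_q,\qquad p=0,1,\dots,\lfloor\log_\beta(BL/\Gamma)\rfloor .
$$
Keep the first $k$ vectors. For block $i$, use $\gamma=\Gamma u_i/\|u_i\|^2$, which has norm at most $L$. Let $S$ bound $\mathbb E[N_++N_-]$ on all these instances. Summing Lemma B.1 over $i$, the coefficient of each $N_l$ is at most $\Gamma^2/(1-\beta^{-2})$. Hence
$$
S\ge k(1-\beta^{-2})\,\frac{2\sigma^2}{\Gamma^2}\log\frac{T}{16kS}. \tag{8}
$$

**Theorem 5.2.** Take $\Gamma=\tau^\circ=\Delta$ and the full list, so that $k\ge J/(2\log\beta)$. Then (8) gives
$$
\liminf_T\frac{S_T^*}{m_T}\ge J\,\frac{1-\beta^{-2}}{2\log\beta}.
$$
Now let $\beta\downarrow1$.

**Theorem 4.2(a).** Take $\tau^\circ=2\Delta$, $\Gamma=3\Delta$ and $\beta=3$. Each alternative effect is nonincreasing within $[\Delta,2\Delta]$ before block $i$, and equals $-\Delta$ from then on. So all the instances are wear-off instances.

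Put $x=S\Delta^2/(k\sigma^2)$. Inequality (8) implies $T_\Delta/k^2\le16xe^{6x}\le e^{22x}-1$. Thus one of the instances has
$$
R(T)\ge\frac{k\sigma^2}{22\Delta}\log\Big(1+\frac{T_\Delta}{k^2}\Big). \tag{9}
$$
Choose $k=\min\{r\lfloor\log_3(BL/\Delta)\rfloor,\lfloor\sqrt{T_\Delta}\rfloor\}$, which lies in $[J'/5,J']$.

**Theorem 4.2(b).** Without donors, the alternative may also change the factor path. Let $\lambda^*=L$, and let the null have $z_t\equiv0$ and effect $2\Delta$. From block $i$ on, alternative $i$ has $z_t=3\Delta/L$ and effect $-\Delta$.

The proof of Lemma B.1 gives $9\Delta^2N_i\ge2\sigma^2\log(T/(16kS))$. Summing over $i$ yields (9) for every $k\le T$. Take $k=\lfloor\sqrt{T_\Delta}\rfloor$. ∎

### B.3 Theorem 5.3(a) and (c)

**Part (a).** We may assume that the lower limit is finite. Pass to a subsequence that attains it and along which $N_l/m_T\to\omega_l$ for each $l$.

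Fix $i$ and $\gamma$ with $\langle\gamma,u_i\rangle=\Delta$. Uniform goodness allows $S=T^{o(1)}$ in Lemma B.1. Dividing by $m_T$ and taking limits,
$$
\sum_{l\le i}\omega_l\langle\gamma,u_l\rangle^2\ge\Delta^2=\langle\gamma,u_i\rangle^2 .
$$
By homogeneity, the outer inequality holds for all $\gamma$. So $\omega$ is feasible in (5), and $\sum_l\omega_l\ge\mathcal C(u)$.

**Part (c).** Work in the first two coordinates. Compare $u'=(\mathbf e_1,\mathbf e_2,\mathbf e_2,\mathbf e_2)$ with
$$
u=\Big(\mathbf e_1,\ \mathbf e_2,\ \big(\sqrt{5/6},\tfrac12\big),\ \big(\sqrt{5/6},-\tfrac12\big)\Big).
$$
We have $\mathcal C(u')=2$. The weights $(10/9,1,0,0)$ show that $\mathcal C(u)\le2+1/9$.

Suppose a uniformly good family attains both values, and take limiting weights along a common subsequence. They are feasible, as in part (a). The paths agree on the first two blocks, so optimality on $u'$ forces $\omega_1=\omega_2=1$ on $u$. Then $\omega_3+\omega_4\le1/9$.

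Since $\|u_3\|^2=13/12$, feasibility and (6) give $\omega_3\ge1/13$. Since $\omega_3\le1/9$,
$$
u_4^\top(I+\omega_3u_3u_3^\top)^{-1}u_4\ge\frac{13}{12}-\frac19\Big(\frac7{12}\Big)^2=\frac{1355}{1296}.
$$
By (6) again, $\omega_4\ge59/1355>1/23$. But $1/13+1/23>1/9$, a contradiction. ∎

## Appendix C: Proof of Proposition 5.1

In both settings the tuning satisfies (2), and $\kappa\le\eta$ for large $T$. Also $M$ is polylogarithmic, and $n\ge\log^7T$ gives $L^2(\alpha+\alpha^2)/\eta^2\to0$. So for large $T$,
$$
D=\Big\lceil\frac{\sigma^2}{\eta^2\Delta^2}\Big\rceil=o(m_T),\qquad\frac D\kappa\le\big(1+O(\sqrt\eta)\big)m_T,\qquad\kappa s^2\le\frac{\Delta^2}{2\log T}.
$$
The second stage has $\nu\to1$. It starts at a stopping time and uses fresh noise and coins, so Theorem 4.1 applies to it conditionally on the past.

**Overrun.** We have $K\lesssim\log T$, so (4) bounds the first-stage overrun by a constant times $\eta^{-3}m_T$. The second stage adds at most a constant times $m_T$.

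**Holdout.** Inequality (3) gives the claimed bound for the first stage. The second stage contributes to $N_+$ only if the first alarms by time $t_+$, and then its expected contribution is polylogarithmic. It remains to bound the probability of that alarm.

Work on $\mathcal E$ and condition on $\mathcal G$. In the noise term $\xi$ of a batch, split each $\hat c_j$ into $(I-P_j)\hat c_j$ and $P_j\hat c_j$.

Consider first the test-window noise together with the components $(I-P_j)\hat c_j$. By Proposition 4.3(c), their contribution is Gaussian with variance at most $s^2(1/K+2\eta\kappa)\le3\eta\Delta^2/(2\log T)$. Except with probability $T^{-2}$, it is at least $-3\sqrt\eta\,\Delta$ in every batch.

The remaining contribution has size at most $\sqrt\kappa\,\max_j\|P_j\bar\epsilon_{\mathcal H_j}\|$. There are at most $M$ distinct sets $\mathcal H_j$, and each $P_j$ has rank at most $r$. By Gaussian concentration, all these norms are at most $s(\sqrt r+\sqrt{\eta\log T})$, except with probability $MT^{-\eta/2}$. Since $\eta\log T\to\infty$, this contribution then has size at most $\sqrt\eta\,\Delta$ for large $T$.

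Finally, $|b|\le2\eta\Delta\le\sqrt\eta\,\Delta$. Outside the exceptional events, every batch completed by $t_+$ has average estimate at least $(1-5\sqrt\eta)\Delta=\theta$, so none alarms. An alarm by $t_+$ therefore has probability at most $4T^{-2}+MT^{-\eta/2}$. This decays faster than any power of $\log T$, so the second stage adds $o(1)$ to $\mathbb EN_+$. ∎
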